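# A short proof of global convergence of the trust-search decomposition method for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giallombardo and Ralph proposed a trust-search decomposition method, **TS⁺-MPEC**, for mathematical programs with equilibrium constraints (MPECs) that have a continuously differentiable objective and affine constraint functions. Their main theorem says that, from a feasible start, each accumulation point is stationary for one piece of the problem, is M-stationary if MPEC-LICQ holds there, and is B-stationary if upper level strict complementarity holds there as well. We give a short, self-contained proof for the same algorithm under the same hypotheses. The rule for switching pieces is reduced to one inequality between consecutive multiplier vectors. Under MPEC-LICQ these two vectors have the same limit, and M-stationarity follows. The proof needs no nonstationary repulsion, no continuity of the subproblem value function, and no selection of bounded multipliers.

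**Key words.** MPEC, complementarity constraints, trust-region method, multiplier convergence, M-stationary, B-stationary

**AMS subject classifications.** 90C30, 90C33

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let the vector functions $g,h$ and the scalar functions $p_{ij}$ be affine. These assumptions hold throughout. Our subject is the MPEC

$$
\begin{array}{ll}
\displaystyle\min_{x\in\mathbb R^n} & f(x)\\
\text{subject to} & \displaystyle\min_{1\le j\le \ell}p_{ij}(x)=0,\quad i=1,\dots,m_p,\\
& g(x)\le 0,\quad h(x)=0 .
\end{array}
\tag{1.1}
$$

We collect the constraint functions in one vector $c=(-g,-h,p)$, whose components $c_a$ have constant gradients $\nabla c_a$. Multiplier vectors $\pi=(\lambda,\mu,\xi)$ are indexed in the same way, so that $c_a=p_{ij}$ and $\pi_a=\xi_{ij}$ when $a=(i,j)$.

A *piece index* is a set $I$ of pairs $(i,j)$ in which every $i$ occurs. Let $E_I$ consist of $I$ and the indices of the components of $h$. The corresponding *piece* is

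$$
\mathcal F_I=\{x : c_a(x)=0\ \text{ for } a\in E_I,\quad c_a(x)\ge0\ \text{ for } a\notin E_I\}.
$$

The feasible set of (1.1) is the union of these finitely many polyhedra. Write $NLP_I$ for the problem of minimizing $f$ on $\mathcal F_I$. A point $x\in\mathcal F_I$ is *stationary* for $NLP_I$ if it has a Karush-Kuhn-Tucker (KKT) multiplier, that is, a vector $\pi$ with

$$
\nabla f(x)=\sum_a\pi_a\nabla c_a,\qquad \pi_ac_a(x)=0\ \text{ for all } a,
\tag{1.2}
$$

and with $\pi_a\ge0$ for $a\notin E_I$.

The method **TS⁺-MPEC** of Giallombardo and Ralph [9] takes one trust-region step on the current piece and then uses the multipliers of that step to choose the next piece. Its global convergence is the main theorem of their paper [9, Theorem 4.5]. We restate it as Theorem 3.5 and prove it in full.

### 1.1. Development of the paper.

The proof rests on three short lemmas. Let $v^k$, $r^k$ and $\pi^k$ be the optimal value, radius and multiplier of the subproblem accepted at iteration $k$.

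- Lemma 2.1 shows that $v^k/r^k\to0$ along every convergent subsequence of iterates.
- Lemma 2.2 deduces that $\pi^k$ satisfies (1.2) asymptotically, whichever pieces are visited.
- Lemma 3.4 shows that $\xi^k_{ij}\ge-\|\pi^{k+1}-\pi^k\|_\infty$ whenever the $i$th complementarity constraint has at least two active functions at $x^{k+1}$.

Section 3.3 obtains the theorem by taking limits. Beyond elementary calculus and linear algebra, it uses only the existence of multipliers for linear programs and the closedness of finitely generated cones. Section 4, which the main proof does not need, recovers the multiplier convergence theorem of [9].

The original proof draws on the statements or proofs of thirteen earlier results of [9]: Lemmas 2.4, 2.5 and 2.9, Propositions 2.6, 2.10 and 4.1, Corollaries 2.7 and 4.2, and Theorems 2.8, 2.11, 3.11, 3.16 and 4.3. It is built around *nonstationary repulsion* [7], by which every nonstationary point has a neighborhood that the iterates visit at most once. The two arguments compare as follows.

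| Task | Proof in [9] | Proof given here |
|---|---|---|
| Stationarity on one piece | Repulsion, obtained from a scaling inequality and continuity for the value function and a uniform bound on accepted radii | Lemmas 2.1 and 2.2, and a closed cone |
| Convergence of multipliers | A further argument on a fixed piece, using stationarity, the subdifferential of the norm and a bounded selection | The same two lemmas, and MPEC-LICQ |
| Switching pieces | Two-step repulsion: a non-M-stationary limit is shown to be feasible but nonstationary for the next piece | The limit of the inequality in Lemma 3.4 |

The repulsion statements of [9] have independent interest. They are not part of the main theorem, and we do not reprove them.

### 1.2. Brief literature review.

Piecewise decomposition is developed by Luo, Pang and Ralph [12], and the stationarity theory used here by Scheel and Scholtes [15]. Trust-region methods that select pieces by multiplier signs go back to Scholtes and Stöhr [16] and Stöhr [17].

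The closest work is [9], which contains the only earlier proof of Theorem 3.5 known to us. We keep three of its ingredients and prove each directly. The first is to examine the last rejected radius. This is the classical argument for Armijo searches [4], and it appears in the proof of [9, Theorem 2.11]. The second is the duality identity (2.6), a form of which occurs in the proof of [9, Proposition 2.10]. The third, from the proof of [9, Theorem 3.11], is that two nonzero multipliers reveal two active functions. Our contribution is Lemma 3.4, its use with a multiplier limit that does not depend on the piece, and the resulting removal of the repulsion analysis.

The subproblem value is a standard criticality measure [6, Chapter 12]. Deriving stationarity from approximate KKT conditions is the viewpoint of sequential optimality conditions; see [1, 3] and, for MPECs, [2].

Other methods reach B-stationary points without upper level strict complementarity. They use $\epsilon$-active sets under a uniform linear independence condition [8], subproblems with complementarity constraints (for bound constraints in [11], under MPEC-MFCQ in [13]), random sampling of pieces for linear and quadratic objectives (almost surely) [10], or coordinate exchanges for bound constraints [5]. Those results concern different algorithms and do not yield Theorem 3.5.

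## 2. The trust-search on an arbitrary sequence of pieces.

Fix $\alpha,\beta\in(0,1)$, $\rho>0$ and a polyhedral norm $\|\cdot\|$, with dual norm $\|e\|_D=\max\{e^\top d:\|d\|\le1\}$. For $x\in\mathcal F_I$ and $r>0$, the subproblem $LP(x,I,r)$ is

$$
\min_d\ \nabla f(x)^\top d\quad\text{subject to}\quad x+d\in\mathcal F_I,\quad \|d\|\le r .
$$

Its optimal value is nonpositive, because $d=0$ is feasible.

**[TS⁺$(x,I)$]** For $r=\rho,\beta\rho,\beta^2\rho,\dots$, compute a solution $d$ of $LP(x,I,r)$, with value $v=\nabla f(x)^\top d$. Accept the first one that satisfies both

$$
f(x+d)-f(x)\le\alpha v \tag{2.1}
$$

and

$$
\|d\|\le |v|/r. \tag{2.2}
$$

The basic search **TS**$(x,I)$ of [9] omits test (2.2).

Either search returns $d$ together with any KKT multiplier $\pi$ of the accepted subproblem. In terms of the residual $e=\nabla f(x)-\sum_a\pi_a\nabla c_a$, this means that

$$
\pi_a\ge0\ \text{ for } a\notin E_I,\qquad \pi_ac_a(x+d)=0\ \text{ for all } a,\qquad e^\top d=-r\|e\|_D .
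\tag{2.3}
$$

The last equation says that $d$ minimizes the linear function $s\mapsto e^\top s$ on the ball $\|s\|\le r$, or equivalently that $-e$ is normal to the ball at $d$. Thus (2.3) is the definition in [9, (3.4)–(3.6)]. Such multipliers exist by linear programming duality.

A *trust-search sequence* is an infinite sequence with $x^k\in\mathcal F_{I^k}$ and $x^{k+1}=x^k+d^k$, where $d^k,r^k,v^k,\pi^k,e^k$ come from **TS** or **TS⁺** at $(x^k,I^k)$. No rule for choosing the pieces is assumed in this section.

### 2.1. Convergence of the predicted rate of descent.

**Lemma 2.1.** *Let a trust-search sequence converge to $x^*$ along a subsequence $\mathcal K$. Then $v^k\to0$ and $v^k/r^k\to0$ along $\mathcal K$.*

*Proof.* By (2.1), the values $f(x^k)$ are nonincreasing. A subsequence of them tends to $f(x^*)$, so they converge, and

$$
\alpha|v^k|\le f(x^k)-f(x^{k+1})\to0 .
$$

Suppose that $|v^k|\ge\gamma r^k$ for some $\gamma>0$ and infinitely many $k\in\mathcal K$, and consider only these $k$. Then $r^k\to0$. For large $k$ we therefore have $r^k<\rho$, so the search rejected a step $s^k$ at the radius $t^k=r^k/\beta$. Enlarging the radius cannot increase the optimal value, so

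$$
w^k:=\nabla f(x^k)^\top s^k\le v^k\le-\beta\gamma t^k .
$$

Since $x^k\to x^*$ and $\|s^k\|\le t^k\to0$, the mean value theorem and continuity of $\nabla f$ give $f(x^k+s^k)-f(x^k)=w^k+o(t^k)$. Hence, for large $k$,

$$
\begin{gathered}
f(x^k+s^k)-f(x^k)-\alpha w^k\le-(1-\alpha)\beta\gamma t^k+o(t^k)<0,\\
\|s^k\|\le t^k\le\beta\gamma\le|w^k|/t^k .
\end{gathered}
\tag{2.4}
$$

So $s^k$ passes both tests, which contradicts its rejection. ∎

*Remark.* The same estimates show that the search is finite. If $x$ is not stationary for $NLP_I$, scaling a feasible descent direction gives $\gamma>0$ such that $v\le-\beta\gamma r$ for all small $r$. Then (2.4) applies with $x^k=x$. If $x$ is stationary, then $v=0$, and the search is understood to take the solution $d=0$, which passes both tests. The results below concern sequences that the search does generate, so they do not depend on this convention.

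### 2.2. Asymptotic KKT conditions.

**Lemma 2.2.** *Let a trust-search sequence converge to $x^*$ along a subsequence $\mathcal K$, and let $\mathcal A=\{a:c_a(x^*)=0\}$. Then, along $\mathcal K$,*

$$
\pi^k_a\to0\ \text{ for } a\notin\mathcal A,\qquad \sum_{a\in\mathcal A}\pi^k_a\nabla c_a\to\nabla f(x^*).
\tag{2.5}
$$

*Proof.* As $c_a$ is affine, the second condition in (2.3) gives $\pi_a^k\nabla c_a^\top d^k=-\pi_a^kc_a(x^k)$. Take the inner product of $\nabla f(x^k)=e^k+\sum_a\pi_a^k\nabla c_a$ with $-d^k$ to obtain

$$
|v^k|=r^k\|e^k\|_D+\sum_a\pi^k_ac_a(x^k).
\tag{2.6}
$$

Every term on the right is nonnegative: $c_a(x^k)=0$ for $a\in E_{I^k}$, and both factors are nonnegative for the other $a$. Lemma 2.1 now gives

$$
\|e^k\|_D\le|v^k|/r^k\to0,\qquad 0\le\pi^k_ac_a(x^k)\le|v^k|\to0 .
$$

The second relation forces $\pi_a^k\to0$ when $c_a(x^*)\ne0$. The first gives $\sum_a\pi^k_a\nabla c_a=\nabla f(x^k)-e^k\to\nabla f(x^*)$. Together they yield (2.5). ∎

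## 3. The decomposition method for linear complementarity constraints.

### 3.1. Stationarity conditions.

We use the definitions of [9, §3.1]. For a feasible point $x$ of (1.1), put

$$
A_i(x)=\{j:p_{ij}(x)=0\},\qquad M(x)=\{i:|A_i(x)|\ge2\}.
$$

**Definition 3.1.** A feasible point $x$ is

- *one-piece stationary* if it is stationary for some $NLP_I$ with $x\in\mathcal F_I$;
- *weakly stationary* if (1.2) holds for some $\pi=(\lambda,\mu,\xi)$ with $\lambda\ge0$;
- *M-stationary* if, for some such $\pi$ and all $i\in M(x)$, the inequality $\xi_{ij}<0$ implies $\xi_{ij'}=0$ for every $j'\ne j$;
- *strongly stationary* if, for some such $\pi$, we have $\xi_{ij}\ge0$ for all $i\in M(x)$ and all $j$;
- *B-stationary* if $\nabla f(x)^\top d\ge0$ for every $d$ that satisfies

$$
\min_{j\in A_i(x)}\nabla p_{ij}^\top d=0\ \text{ for all } i,\qquad \nabla g_q^\top d\le0\ \text{ if } g_q(x)=0,\qquad \nabla h_q^\top d=0\ \text{ for all } q.
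\tag{3.1}
$$

**Definition 3.2.** *MPEC-LICQ* holds at $x$ if the gradients $\nabla c_a$ with $c_a(x)=0$ are linearly independent. In that case (1.2) has at most one solution $\pi$. *Upper level strict complementarity (ULSC)* holds at a weakly stationary point $x$ with multiplier $\pi$ if $\xi_{ij}\ne0$ for all $i\in M(x)$ and $j\in A_i(x)$.

One-piece stationarity implies weak stationarity by definition.

It is also well known [15] that strong stationarity implies B-stationarity. To check this, let $d$ satisfy (3.1) and write $\nabla f(x)^\top d=\sum_a\pi_a\,(\nabla c_a^\top d)$, summing over the active constraints. The terms belonging to $h$ vanish, as do those belonging to $p_{ij}$ with $A_i(x)=\{j\}$. Each remaining term is a product of two nonnegative numbers.

### 3.2. The algorithm and its selection rule.

The following is [9, Algorithm 4.4], with the selection rule written out as step 3.

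**Algorithm 3.3 (TS⁺-MPEC).** Start from a piece index $I^0$ and a point $x^0\in\mathcal F_{I^0}$. For $k=0,1,\dots$:

1. Obtain $d^k$ and $\pi^k=(\lambda^k,\mu^k,\xi^k)$ from **TS⁺**$(x^k,I^k)$.
2. Stop if $x^k$ is strongly stationary with multiplier $\pi^k$. Otherwise put $x^{k+1}=x^k+d^k$.
3. Consider the pairs $(i,j)\in I^k$ with $i\in M(x^{k+1})$ and $\xi^k_{ij}<0$. If there are none, put $I^{k+1}=I^k$. Otherwise take one, $(i',j')$, with the least multiplier, choose $j''\in A_{i'}(x^{k+1})\setminus\{j'\}$, and put
$$I^{k+1}=\big(I^k\setminus\{(i',j')\}\big)\cup\{(i',j'')\}.$$

Step 3 ensures that $x^{k+1}\in\mathcal F_{I^{k+1}}$, so an infinite run is a trust-search sequence. A finite run ends at a strongly stationary point, which has all the properties in Definition 3.1. We therefore consider infinite runs. The next lemma is the only further fact we need about step 3.

**Lemma 3.4.** *In an infinite run of Algorithm 3.3, for every $k$,*

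$$
\xi^k_{ij}\ge-\|\pi^{k+1}-\pi^k\|_\infty\qquad\text{for all } i\in M(x^{k+1})\text{ and all } j.
\tag{3.2}
$$

*Proof.* We may assume that $\xi^k_{ij}<0$. The sign condition in (2.3) then gives $(i,j)\in I^k$, so step 3 removes a pair $a$ with $\pi_a^k\le\xi^k_{ij}$. Since $a\notin I^{k+1}$, the sign condition at the next iteration gives $\pi_a^{k+1}\ge0$. Hence $\xi^k_{ij}\ge\pi^k_a-\pi^{k+1}_a$. ∎

### 3.3. Global convergence.

**Theorem 3.5** (Giallombardo and Ralph [9, Theorem 4.5]). *Apply Algorithm 3.3 to (1.1), and let $x^*$ be any accumulation point of the iterates. Then $x^*$ is*

(i) *one-piece stationary, and therefore weakly stationary;*

(ii) *M-stationary, provided MPEC-LICQ holds at $x^*$;*

(iii) *B-stationary, provided MPEC-LICQ and ULSC hold at $x^*$.*

*Proof.* There are finitely many pieces, so we can choose a subsequence $\mathcal K$ along which $x^k\to x^*$ and $I^k$ equals a fixed $I$. Then $x^*\in\mathcal F_I$. Let $\mathcal A=\{a:c_a(x^*)=0\}$.

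(i) For $k\in\mathcal K$, the sum in (2.5) lies in the cone

$$
\Big\{\sum_{a\in\mathcal A}\pi_a\nabla c_a\ :\ \pi_a\ge0\text{ for } a\in\mathcal A\setminus E_I\Big\}.
$$

This cone is finitely generated, hence closed [14, Theorem 19.1], so it contains $\nabla f(x^*)$. Extending the coefficients by zero outside $\mathcal A$ gives a KKT multiplier $\pi^*=(\lambda^*,\mu^*,\xi^*)$ for $NLP_I$ at $x^*$.

(ii) The vectors $\nabla c_a$, $a\in\mathcal A$, are now linearly independent. Lemma 2.2 therefore shows that $\pi^k\to\pi^*$ along *every* subsequence on which $x^k\to x^*$, whichever pieces it uses. By (2.2) and Lemma 2.1, $\|d^k\|\le|v^k|/r^k\to0$ along $\mathcal K$, so $\{k+1:k\in\mathcal K\}$ is such a subsequence too. Thus

$$
\pi^k\to\pi^*\quad\text{and}\quad\pi^{k+1}\to\pi^*\qquad\text{along }\mathcal K .
$$

Suppose that $\xi^*_{ij}$ and $\xi^*_{ij'}$ are both nonzero, with $j\ne j'$. For large $k\in\mathcal K$, so are $\xi^k_{ij}$ and $\xi^k_{ij'}$. By (2.3), $p_{ij}(x^{k+1})=p_{ij'}(x^{k+1})=0$, so $i\in M(x^{k+1})$. Passing to the limit in (3.2) gives $\xi^*_{ij}\ge0$. Hence $\xi^*_{ij}<0$ is possible only if $\xi^*_{ij'}=0$ for all $j'\ne j$, which is M-stationarity.

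(iii) By MPEC-LICQ, the multiplier in ULSC is $\pi^*$. For each $i\in M(x^*)$, at least two of the numbers $\xi^*_{ij}$ are then nonzero, so by (ii) none is negative. Thus $x^*$ is strongly stationary, and hence B-stationary. ∎

## 4. Consequences for the basic trust-search.

Lemmas 2.1 and 2.2 also cover **TS**, so they give the corresponding results of [9] for that search. With $m_p=0$ and $I=\emptyset$, the first corollary contains [9, Theorems 2.8 and 2.11] on linearly constrained optimization. It requires no constraint qualification.

**Corollary 4.1.** *Let a trust-search sequence converge to $x^*$ along a subsequence $\mathcal K$ on which $I^k=I$. Then $x^*$ is stationary for $NLP_I$. For any choice of multipliers $\pi^k$ of the accepted subproblems, every accumulation point of $\{\pi^k\}_{k\in\mathcal K}$ is a KKT multiplier for $NLP_I$ at $x^*$. Some such choice is bounded on $\mathcal K$.*

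*Proof.* The proof of Theorem 3.5(i) uses only Lemma 2.2, and gives the first claim. The second follows by taking limits in (2.5) and in the sign conditions of (2.3).

For the third, we use Carathéodory's theorem for cones [14, §17]: a nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily. Apply it to

$$
\nabla f(x^k)-e^k=\sum_{a:\,\pi^k_a\ne0}|\pi_a^k|\,\big(\operatorname{sign}(\pi_a^k)\nabla c_a\big).
$$

This produces a multiplier supported on linearly independent gradients, with the same residual $e^k$, no new nonzero component and no reversed sign. It therefore satisfies (2.3). These new multipliers are bounded on $\mathcal K$, because the left side converges and there are only finitely many independent subfamilies. ∎

**Corollary 4.2** ([9, Corollary 3.12]). *Replace* **TS⁺** *by* **TS** *in Algorithm 3.3. Then part (i) of Theorem 3.5 still holds. Parts (ii) and (iii) hold if, in addition, $(x^*,0)$ is an accumulation point of $\{(x^k,d^k)\}$.*

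*Proof.* Lemma 3.4 does not use (2.2). The proof of Theorem 3.5 uses it only in part (ii), to obtain $d^k\to0$ along $\mathcal K$. Under the added hypothesis, $\mathcal K$ can be chosen with this property. ∎

## 5. Conclusion.

Global convergence of **TS⁺-MPEC** follows from one backtracking argument, the identity (2.6) and the inequality (3.2). Each assumption has a single role. Resetting the radius supplies the rejected step in Lemma 2.1. Test (2.2) gives consecutive iterates a common limit, and MPEC-LICQ then does the same for consecutive multipliers. ULSC turns M-stationarity into strong stationarity. Polyhedrality of the norm serves only to make the subproblems linear programs: the proofs apply to any norm, given multipliers that satisfy (2.3).
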